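# THE SELECTION BIAS OF HISTOGRAM-BASED ENTROPY ESTIMATORS IS NOT MONOTONE IN THE NUMBER OF BINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a histogram with $D$ prescribed bins and $n$ observations, the bias of the entropy estimate is the discretization error minus about $(D-1)/(2n)$. We ask what replaces the second term when the cut-points are chosen by maximum likelihood. For a smooth positive density with nonvanishing derivative, we prove that it is asymptotic to a constant times
$$n^{-2/3}\log\min\{D,\;n^{1/3}/D\}$$
whenever $1\ll D\ll(n/\log n)^{1/3}$, and we identify the constant. The overfit therefore grows up to $n^{1/6}$ bins and then decreases as bins are added. The decreasing branch also holds for densities with nondegenerate critical points. The upper end of the range is of optimal order, and the selected partition loses in Kullback-Leibler divergence one third of what it appears to gain. The proof compares the cut-points with an elastic chain in a Brownian potential.

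***Index Terms***— Irregular histogram, entropy estimation, selection bias, cube-root asymptotics, Brownian potential

## 1. INTRODUCTION

The entropy of a histogram equals its negative log-likelihood per observation. Hence, placing the cut-points by maximum likelihood (ML) amounts to reporting the smallest of many entropy estimates.

Giurcăneanu, Luosto and Kontkanen [1] bounded the bias of the estimate for an arbitrary fixed partition. Their bounds separate the discretization error from a sampling term, which is close to Miller's $-(D-1)/(2n)$ [2]. They leave aside partitions selected from the data [1, Remark 3.1]. In this work, we find the sampling term for the ML partition with $D$ bins.

Earlier results on this partition are of two kinds. When $D$ is fixed, estimated split points obey cube-root asymptotics. This is shown in [3] for one split in regression, and in [4] for irregular histograms, together with a related information criterion. When $D$ grows, the available results are oracle inequalities [5, 6], on which the penalties of [7] are based. They allow errors proportional to the discretization error, which is too coarse to reveal the sampling term. We know of no earlier determination of its order for growing $D$. Examples in which optimism is not monotone along nested regression models are given in [8, 9].

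Our main tool is a theorem of Otto, Palmieri and Wagner [10] on an elastic chain whose sites lie in independent Brownian potentials (see [11] for a refinement in a related model). In that chain every dyadic scale contributes equally, which produces a logarithm. The cut-points of a histogram are also coupled elastically, but they all see the *same* empirical process. Informally, a group of $n^{1/3}/D$ cut-points already moves by about one bin. Such a shift nearly reproduces the histogram, so larger scales add nothing. A similar saturation length is familiar from the physics of pinned charge-density waves [12].

Section 2 contains the definitions and the results that we quote. Section 3 describes the selected partition, and Section 4 proves the main result, Proposition 4.1. Examples and conclusions follow in Sections 5 and 6.

## 2. NOTATION AND DEFINITIONS

**Histograms:** We observe $n$ independent variables with law $P$ on $[0,1]$, distribution function $F$, and density $s_*$ with respect to Lebesgue measure $\mu$. The entropy is $H_*=-P(\log s_*)$, the empirical measure is $P_n$, and $\nu_n=P_n-P$. For a partition $M$ into intervals, $s_M$ equals $s_I=P(I)/\mu(I)$ on each $I\in M$, while $\hat s_M$ equals $P_n(I)/\mu(I)$. The entropy estimate is
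$$\hat H_n(M)=-P_n(\log\hat s_M)=-P_n(\log s_M)-D_{KL}(\hat s_M,s_M).\tag{1}$$
Since $0\le y\log y-y+1\le(y-1)^2$,
$$D_{KL}(\hat s_M,s_M)\le\chi_n^2(M)=\sum_{I\in M}\frac{\nu_n(I)^2}{P(I)}.\tag{2}$$
For a fixed $M$ with $D$ bins, $\mathbb E\chi_n^2(M)=(D-1)/n$.

**Selection bias:** Put $K(M)=D_{KL}(s_*,s_M)$. Let $M^*$ minimize $K$ among all partitions with $D$ bins, and write $K_D=K(M^*)$. Let $\hat M$ minimize $\hat H_n$ among the partitions with $D$ bins whose cut-points lie on the grid $\{i/N\}$. The selection bias $b_n(D)$ is defined by
$$\mathbb E\hat H_n(\hat M)-H_*=K_D-b_n(D).$$

**Natural scale:** As in quantization theory [13], we use the coordinate
$$t(z)=\frac DJ\int_0^z\Big(\frac{s_*'^2}{s_*}\Big)^{1/3}d\mu,\qquad J=\int_0^1\Big(\frac{s_*'^2}{s_*}\Big)^{1/3}d\mu,$$
with inverse $z(t)$. A bin $I$ is identified with its image $[p,q]\subset[0,D]$, and its *width* is $h=q-p$. A partition becomes a vector $0=x_0<\dots<x_D=D$. The vectors of $M^*$ and $\hat M$ are $x^*$ and $\hat x$.

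Let $\mathcal C$ be the image of the zeros of $s_*'$. Let $d(t)$ be the distance from $t$ to $\mathcal C$, with $d\equiv D$ if $\mathcal C$ is empty.

**The constant $\alpha$:** For $u\in\mathbb R^{m+1}$ with $u_0=u_m=0$, put
$$\mathcal E(u)=\frac12\sum_{j=1}^m(u_j-u_{j-1})^2,\qquad B(u)=\sum_{j=1}^{m-1}B_j(u_j),$$
where the $B_j$ are independent standard two-sided Brownian motions. By [10, Th. 2], there is a universal $\alpha\in(0,\infty)$ such that, as $m\to\infty$ through powers of two,
$$A(m):=\mathbb E\max_u\{B(u)-\mathcal E(u)\}\sim\alpha m\log m,\tag{3}$$
$$\mathbb E\max_{\mathcal E(u)\le m}B(u)\sim4m\Big(\frac{\alpha\log m}3\Big)^{3/4}.\tag{4}$$
The function $A$ is nonnegative, and pinning an intermediate site shows that it is superadditive. Comparison with powers of two near $m/\log m$ and $m\log m$ thus extends (3) to all integers. By Brownian scaling,
$$\mathbb E\max_u\{\sigma B(u)-\theta\mathcal E(u)\}=\sigma^{4/3}\theta^{-1/3}A(m).\tag{5}$$

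**Gaussian tools:** We use three standard results.

- *Sudakov-Fernique inequality* [14, Ch. 2]. If two bounded Gaussian processes have the same mean function, and every increment of the first has variance at most that of the second, then the expected supremum of the first is at most that of the second.
- *Concentration* [6, Ch. 3]. If $Y$ is the finite supremum of a Gaussian process with variances at most $\sigma^2$, then $\mathbb Ee^{y(Y-\mathbb EY)}\le e^{y^2\sigma^2/2}$ for all real $y$.
- *Strong approximation* [15]. On a suitable space there is a Brownian motion $W$ such that
$$\mathbb E\sup_z\big|\nu_n([0,z])-n^{-1/2}[W(F(z))-F(z)W(1)]\big|\le C\frac{\log n}n.\tag{6}$$

## 3. STRUCTURE OF THE SELECTED PARTITION

We work under the following assumptions:

- **(A1)** $s_*\in C^\infty[0,1]$ is positive, and $|s_*'|+|s_*''|>0$ everywhere.
- **(A2)** $n^{2/3}\le N\le n/(\log n)^2$.
- **(A3)** $D\to\infty$ and $\tau:=(D^3\log n/n)^{1/2}\to0$.

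Positive constants $c,C$, and those implicit in $\asymp$, depend only on $s_*$. The number $\eta>0$ is small and fixed, and $n$ is large in terms of $\eta$. Under (A1), every bin can be split so that $K$ strictly decreases. By compactness, $M^*$ therefore exists and $K_D<K_{D-1}$.

Put $\gamma=4D^3/J^3$. For a bin $I=[p,q]$ and $t\in[p,q]$, define
$$k(p,q)=\gamma\int_Is_*\log\frac{s_*}{s_I}\,d\mu,\qquad G(p,q)=\Big(\frac DJ\Big)^{3/2}\int_I\log\frac{s_I}{s_*}\,d(W\circ F),$$
$$\psi(p,q;t)=\Big(\frac DJ\Big)^{3/2}\sqrt{z'(t)}\;\Big[\operatorname{sgn}(s_*')\sqrt{s_*}\,\log\frac{s_I}{s_*}\Big](z(t)).$$
For a sequence $x$ of consecutive bins, $\mathcal K(x)$ and $G(x)$ are the sums of $k$ and $G$ over the bins, and $\psi_x$ is the function given by $\psi$ on each bin. If $x$ and $y$ cover the same interval, then
$$\mathbb E[G(x)-G(y)]^2=\int(\psi_x-\psi_y)^2dt.\tag{7}$$

**Lemma 3.1.** *(a) With $\omega(I)=\mu(I)\sup_I|s_*'|$, every bin satisfies*
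$$k(p,q)\asymp D^3\mu(I)\omega(I)^2\asymp h^3.$$
*Moreover, $d(t)\asymp D|s_*'(z(t))|^{5/3}$.*

*(b) Suppose that $h\le c\,d$, where $d=d(p)$. Then $k(p,q)=h^3/6+h^4\varrho(p,q)$, where the derivatives of $\varrho$ of order $i=0,1,2$ are $O(d^{-1-i})$. Also,*
$$\psi=\frac{p+q}2-t+O(h^2/d),\qquad\partial_p\psi,\ \partial_q\psi=\frac12+O(h/d).$$

*Proof.* By (A1), $|s_*'|$ is comparable to the distance from its finite zero set, or to one if that set is empty. So $I$ contains an interval of length $c\mu(I)$ on which $|s_*'|\ge c\sup_I|s_*'|$. It follows that
$$h\asymp D\mu(I)\sup_I|s_*'|^{2/3},\qquad\int_I(s_*-s_I)^2d\mu\asymp\mu(I)\omega(I)^2.$$
Furthermore,
$$k(p,q)=\gamma\int_I(s_*-s_I)^2\,\Theta(s_*,s_I)\,d\mu,\tag{8}$$
where $\Theta$ is smooth and positive, and $\Theta(s,s)=1/(2s)$. These relations give (a). For the claim on $d$, apply the first one to the intervals joining $z(t)$ to the zeros.

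For (b), fix $z_1=z(p)$ and put $\sigma=|s_*'(z_1)|$ and $d_1=D\sigma^{5/3}\asymp d$. For $|w|\le c$, within the domain, write
$$s_*(z_1+\sigma w)=s_*(z_1)+\sigma^2f(w).$$
Each derivative of $f$ is bounded uniformly in $z_1$, and $|f'|\ge1/2$. The coordinate $v=(t-t(z_1))/d_1$ satisfies $dv/dw=J^{-1}(f'^2/s_*)^{1/3}$. Thus $w\mapsto v$ and its inverse have uniformly bounded derivatives.

Substitution in (8) and in the definition of $\psi$ shows that $k/d_1^3$ and $\psi/d_1$ have uniformly bounded derivatives in the $v$-coordinates of their arguments. As a bin shrinks to any point, the definition of $t(z)$ gives $k\sim h^3/6$ and $\psi=(p+q)/2-t+o(h)$. Taylor's formula about the diagonal now gives (b). □

Integration by parts bounds $|\int_I\log(s_I/s_*)\,dU|$ by $C\omega(I)$ times the oscillation of $U$ on $I$. With $U=W\circ F$, Lemma 3.1(a) yields
$$\mathbb E\sup_{p_0\le p<q\le q_0}|G(p,q)|\le C(q_0-p_0)^{3/2}.\tag{9}$$

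Let $\Omega$ be the event that
$$|\nu_n(I)|\le C\sqrt{\max\{\mu(I),1/N\}\log n/n}\quad\text{for all intervals }I.$$
Bernstein's inequality for intervals with endpoints in $n^{-1}\mathbb Z$, together with monotonicity, gives $\mathbb P(\Omega^c)\le n^{-2}$.

**Lemma 3.2.** *On $\Omega$, every grid partition satisfies $\gamma[\hat H_n(M)+P_n(\log s_*)]=\sum_{I\in M}\hat k(I)$, where $\hat k(I)$ does not depend on the other bins and*
$$|\hat k(I)-k(I)|\le C(\tau h^{3/2}+\tau^2).\tag{10}$$
*Also on $\Omega$, every partition $M$ with $D$ bins, on the grid or not, satisfies*
$$\hat H_n(\hat M)\le-P_n(\log s_M)+C/N.\tag{11}$$
*Neither claim requires* (A3).

*Proof.* By (1), we may take
$$\hat k(I)=k(I)-\gamma\,\nu_n\Big(\mathbf 1_I\log\frac{s_I}{s_*}\Big)-\gamma\Big[P_n(I)\log\frac{P_n(I)}{P(I)}-\nu_n(I)\Big].$$
The second term is $O(\tau h^{3/2})$ by integration by parts. The bracket lies between $0$ and $\nu_n(I)^2/P(I)\le C\log n/n$. This proves (10).

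Round the cut-points of $M$ to the grid, obtaining $M'$ with at most $D$ bins. Refinement never increases $\hat H_n$, so $\hat H_n(\hat M)\le-P_n(\log s_{M'})$. Rounding changes each height by $O(1/N)$. It also moves each jump of $\log s_M$ across a set of $P_n$-measure $O(1/N)$. The absolute jumps have bounded sum, and (11) follows. □

Call a bin *$\eta$-good* if $|h-1|\le\eta$ and $d\ge1/\eta$ throughout the bin.

**Lemma 3.3.** *For each $\eta$ there is a constant $R_\eta$ with the following property. Let $\mathcal X_\eta$ be the set of partitions with $D$ bins in which at most $R_\eta$ bins are not $\eta$-good, all of these lying in $\{d\le R_\eta\}$. Then $x^*\in\mathcal X_\eta$, and $\hat x\in\mathcal X_\eta$ on $\Omega$. Moreover,*
$$\mathbb E[\chi_n^2(\hat M)\mathbf 1_\Omega]=O\big((D+\log n)/n\big).\tag{12}$$

*Proof.* We treat $\hat x$. For $x^*$, replace $\hat k$ by $k$. By (10), $|\hat k-k|\le o(1)(1+h^3)$ uniformly. All new cut-points below are rounded to the grid, which changes widths by $O(D/N)=o(1)$. Put
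$$V(h)=h^3-3h+2=(h-1)^2(h+2).$$

*Step 1: most widths are close to one.* Comparison with equal widths gives $\sum\hat k\le D/6+o(D)$. Hence $\sum h^3\le CD$ and $\sum k\le D/6+o(D)$.

Call a bin far if $d(p)\ge\sqrt D$. Since $h\le CD^{1/3}$, far bins have $k=(1+o(1))h^3/6$ and total width $D-O(\sqrt D)$. Therefore
$$\sum_{\rm far}V(h)+2\,\#\{\text{other bins}\}=\sum_{\rm far}h^3-3\sum_{\rm far}h+2D=o(D).$$
Thus all but $o(D)$ bins are far and have width $1+o(1)$.

*Step 2: an exchange inequality.* Fix $m$ and $m'$. Replace any $m$ consecutive bins, of total width $\Lambda$, by $m'$ equal ones, where $m'=1$ or $\Lambda/m'\ge1/2$.

For any fixed large $\kappa$, Step 1 provides elsewhere $\kappa$ consecutive far bins of width $1+o(1)$. Divide their union equally into $\kappa+m-m'$ bins, which restores the total number $D$. Their cost changes by
$$\frac16\Big[\frac{\kappa^3}{(\kappa+m-m')^2}-\kappa\Big]+o(1).$$
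The main term tends to $-(m-m')/3$ as $\kappa\to\infty$. Minimality of $\hat x$ gives, uniformly in the position of the $m$ bins,
$$\sum_{\rm old}\Big(k+\frac13\Big)\le\sum_{\rm new}\Big(k+\frac13\Big)+o(1)(1+\Lambda^3).\tag{13}$$

*Step 3: consequences.* For $m=1$ and $h\ge m'/2$, (13) implies
$$ch^3\le Ch^3/m'^2+m'/3+o(1)(1+h^3).$$
Taking $m'$ large shows that all widths are at most a constant $h_0$.

Next take any fixed $m$, and $m'=\lceil\Lambda\rceil$. Then (13) gives $m\le C\lceil\Lambda\rceil$, so an interval of bounded width contains boundedly many bins. If $d\ge d_0$ on these $m$ bins, with $d_0$ large, Lemma 3.1(b) turns (13) into
$$\sum_{\rm old}V(h)\le m'V(\Lambda/m')+\frac{Cm}{d_0}+o(1)\le\frac Cm+\frac{Cm}{d_0}+o(1).$$
Choose $m$, and then $d_0\ge1/\eta$, so that the right side is below $2\eta^2$. Every bin that meets $\{d>d_0+mh_0\}$ is then $\eta$-good, and there are boundedly many others.

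*Step 4: proof of (12).* Fix one small $\eta$. On $\Omega$, each exceptional bin contributes $O(\log n/n)$ to $\chi_n^2$. For an integer $i$, at most two good bins start in $[i,i+1)$. They lie in $I_i=[i,i+3]\cap[0,D]$. They have probability at least $cP(I_i)$, because $z'(t)\asymp D^{-1}(d(t)/D)^{-2/5}$.

Let $z_0=z(i)$. Doob's inequality for the martingale $\nu_n([z_0,z])/(1-P([z_0,z]))$ gives
$$\mathbb E\sup_{I\subset I_i}\nu_n(I)^2\le CP(I_i)/n.$$
Summation over $i$ completes the proof. □

Let $\mathcal R_\eta(p,q,m)$ be the set of divisions $p=x_0<\dots<x_m=q$ into $\eta$-good bins. This set is convex and compact. The next lemma links it to the chain in (3).

**Lemma 3.4.** *On $\mathcal R_\eta(p,q,m)$, the second derivative of $\mathcal K$ in any direction $u$ with $u_0=u_m=0$ is*
$$\partial_u^2\mathcal K=2(1+O(\eta))\,\mathcal E(u).\tag{14}$$
*For all $x,y$ in this set,*
$$\mathbb E[G(x)-G(y)]^2\le(1+C\eta)\sum_j|x_j-y_j|.\tag{15}$$
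*If $\max_j|x_j-y_j|\le\eta$, then also*
$$\mathbb E[G(x)-G(y)]^2\ge(1-C\eta)\sum_j|x_j-y_j|.\tag{16}$$

*Proof.* Lemma 3.1(b) gives
$$\partial_u^2\mathcal K=2(1+O(\eta))\mathcal E(u)+O\Big(\sum_jd(x_j)^{-3}u_j^2\Big).$$
With $j'=\min\{j,m-j\}$, we have $u_j^2\le2j'\mathcal E(u)$. Since $[p,q]$ does not meet $\mathcal C$, we also have $d(x_j)\ge\max\{1/\eta,j'/2\}$. The last sum is therefore $O(\eta)\mathcal E(u)$, which proves (14).

For (15), put $\Phi(y)=\int(\psi_y-\psi_x)^2dt$. At $y_j$, the function $\psi_y$ jumps from $-1/2+O(\eta)$ to $1/2+O(\eta)$. Unless $y_j$ is a cut-point of $x$, differentiation gives
$$\partial_j\Phi=2\psi_x(y_j)+\int_{y_{j-1}}^{y_{j+1}}(\psi_y-\psi_x)\,dt+O(\eta).$$
The interval of integration has width $2+O(\eta)$. On it, each of $\psi_x$ and $\psi_y$ is within $O(\eta)$ in $L^1$ of a sawtooth with period one and mean zero. So the integral is $O(\eta)$, and $|\partial_j\Phi|\le1+C\eta$.

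Along the segment from $x$ to $y$, the moving coordinates meet cut-points of $x$ only finitely often. Integrating along this segment and using (7) proves (15).

For (16), the intervals between $x_j$ and $y_j$ are disjoint, and $|\psi_x-\psi_y|\ge1-C\eta$ on them. □

## 4. ASYMPTOTICS OF THE SELECTION BIAS

We add one assumption, whose role is explained in Section 5:

- **(A4)** Either $s_*'$ has no zeros, or $D\ge n^{1/6}$.

Define
$$L=\min\{D,n^{1/3}/D\},\qquad\lambda=\log L,\qquad r_n=4^{1/3}\alpha Jn^{-2/3}\lambda,$$
$$\epsilon=4(D/J)^{3/2}n^{-1/2},\qquad a=\epsilon^{2/3},\qquad\Sigma=\gamma r_n=\alpha a^2D\lambda.$$
Then $L\to\infty$ and $aL\le C$. For a partition $x$ with $D$ bins, put $\Delta(x)=\mathcal K(x)-\mathcal K(x^*)\ge0$. We first solve the Gaussian version of the problem.

**Lemma 4.1.** *Assume* (A1)-(A4). *For fixed $\theta\in[1/4,4]$, let*
$$T_\eta(\theta)=\sup_{x\in\mathcal X_\eta}\{\epsilon[G(x)-G(x^*)]-\theta\Delta(x)\}.$$
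*Then $\limsup_n\mathbb E|T_\eta(\theta)/\Sigma-\theta^{-1/3}|\le C\eta$.*

*Proof. Step 1: fixed endpoints.* Let $x^\circ$ minimize $\mathcal K$ on a nonempty set $\mathcal R=\mathcal R_{2\eta}(p,q,m)$, and put
$$Y(p,q,m)=\sup_{x\in\mathcal R}\{\epsilon G(x)-\theta[\mathcal K(x)-\mathcal K(x^\circ)]\}.$$
By (14) and the convexity of $\mathcal R$, the difference in square brackets is at least $(1-C\eta)\mathcal E(x-x^\circ)$. By (15), the Sudakov-Fernique inequality allows us to replace $G(x)$ by $\sqrt{1+C\eta}\,B(x-x^\circ)$. Thus (5) gives
$$\mathbb EY(p,q,m)\le(1+C\eta)\theta^{-1/3}a^2A(m).\tag{17}$$

*Step 2: upper bound.* We claim that
$$\mathbb ET_\eta(\theta)\le(1+C\eta+o(1))\theta^{-1/3}\Sigma.\tag{18}$$
If $D<n^{1/6}$, then $\mathcal C$ is empty, $\mathcal X_\eta=\mathcal R_\eta(0,D,D)$ and $L=D$. The claim follows from (17) and (3).

Suppose that $D\ge n^{1/6}$, so that $a\asymp1/L$. Divide $[0,D]$ into deterministic windows $[t_{i-1},t_i]$ with widths $L_i\in[cL,L]$, including all points of $\mathcal C$ among the $t_i$. For $x\in\mathcal X_\eta$, every bin that meets $(t_{i-1}+R_\eta,t_i-R_\eta)$ is $\eta$-good.

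Move the first and last cut-points in this open interval to the nearest points $p_i,q_i$ of $L^{-2}\mathbb Z$. Doing so in every window produces a partition $x'$. Its piece $x^{(i)}$ between $p_i$ and $q_i$ belongs to some $\mathcal R_{2\eta}(p_i,q_i,m_i)$. Replacing every piece by its minimizer $x^{\circ,i}$ leaves a partition with $D$ bins, whose cost is at least $\mathcal K(x^*)$. Hence
$$\Delta(x')\ge\sum_i[\mathcal K(x^{(i)})-\mathcal K(x^{\circ,i})].$$

The passage from $x$ to $x'$ changes $\mathcal K$ by $O(L^{-2})$ per window. The bins that were altered, or that lie outside the pieces, number $O_\eta(1)$ per window and lie within $O_\eta(1)$ of the points $t_i$. By (9), the supremum over $x$ of their contribution to $\epsilon G$ has expectation $O_\eta(\epsilon)=O_\eta(L^{-3/2})$ per window.

In each window, $(p_i,q_i,m_i)$ takes at most $CL^5$ values. The Gaussian variables defining $Y$ have variances at most $\epsilon^2L$. By concentration, (17) and (3), the expected maximum of $Y$ over these values is at most
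$$(1+C\eta+o(1))\theta^{-1/3}\alpha a^2L_i\lambda+C\epsilon\sqrt{L\lambda}.$$
There are $O(D/L)$ windows, so all the error terms add up to $O_\eta(D\sqrt\lambda/L^2)=o(\Sigma)$. Since $\mathbb EG(x^*)=0$, we obtain (18).

*Step 3: lower bound.* Let $\ell$ be the power of two in $[L/\lambda,2L/\lambda)$. Then $\ell=o(D)$ and $\log\ell\sim\lambda$. By Lemma 3.3, $x^*$ contains $(1-o(1))D/\ell$ disjoint blocks of $\ell$ consecutive $(\eta/2)$-good bins.

Put $\beta=\alpha a^2\lambda\theta^{-4/3}/3$. Let $\mathcal U$ consist of the displacements $u$ which move only interior cut-points of the blocks, and have $\mathcal E\le\beta\ell$ on each block. For these,
$$\max_j|u_j|\le\ell\sqrt{2\beta}=O(\lambda^{-1/2}),$$
so $x^*+u\in\mathcal X_\eta$. Stationarity of $\mathcal K$ at $x^*$ and (14) give
$$\theta\Delta(x^*+u)\le(1+C\eta)\theta\beta D=\tfrac13(1+C\eta)\theta^{-1/3}\Sigma.$$

Let $Z=\epsilon\sup_{u\in\mathcal U}[G(x^*+u)-G(x^*)]$. Apply (16) and the Sudakov-Fernique inequality in each block. With (4) and Brownian scaling, this yields
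$$\mathbb EZ\ge(1-C\eta-o(1))\,4D\epsilon\beta^{1/4}\Big(\frac{\alpha\lambda}3\Big)^{3/4}=\tfrac43(1-C\eta-o(1))\theta^{-1/3}\Sigma.$$
By (15) and concentration,
$$\operatorname{Var}Z\le C\epsilon^2D\ell\sqrt\beta\le Ca^4D^2=o(\Sigma^2).$$

Consequently, the negative part of $X=T_\eta(\theta)/\Sigma-\theta^{-1/3}$ satisfies $\mathbb EX_-\le C\eta+o(1)$. The identity $\mathbb E|X|=\mathbb EX+2\mathbb EX_-$ and (18) finish the proof. □

We can now prove the main result.

**Proposition 4.1.** *Under* (A1)-(A4),
$$\boxed{\;b_n(D)\sim4^{1/3}\alpha J\,n^{-2/3}\log\min\{D,\;n^{1/3}/D\}.\;}\tag{19}$$
*Furthermore, the following limits hold in $L^1$:*
$$\frac{\hat H_n(M^*)-\hat H_n(\hat M)}{r_n}\to1,\qquad\frac{K(\hat M)-K_D}{r_n}\to\frac13.\tag{20}$$

*Proof.* Put $Q(x)=\gamma P_n(\log s_x-\log s_{x^*})$ and $\zeta=n^{-1/2}W(1)$. The functions $\log s_x$ have uniformly bounded variation. Integration by parts and (6) therefore give
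$$Q(x)=\epsilon[G(x)-G(x^*)]-(1-\zeta)\Delta(x)+\mathrm{rem}(x),$$
where $\mathbb E\sup_x|\mathrm{rem}(x)|\le C\gamma\log n/n=o(\Sigma)$. As $\Delta\le C\gamma$,
$$|\zeta|\Delta(x)\le\eta\Delta(x)+C\gamma(|\zeta|-\eta)_+,$$
and the last term has expectation $o(\Sigma)$.

For $\theta\in[1/2,2]$, define
$$S_\eta(\theta)=\sup_{x\in\mathcal X_\eta}\{Q(x)-(\theta-1)\Delta(x)\}.$$
Up to errors that are $o(\Sigma)$ in $L^1$, this lies between $T_\eta(\theta+\eta)$ and $T_\eta(\theta-\eta)$. By Lemma 4.1,
$$\limsup_n\mathbb E|S_\eta(\theta)/\Sigma-\theta^{-1/3}|\le C\eta.\tag{21}$$

On $\Omega$, Lemma 3.3 together with (1), (2) and (11) shows that
$$S_\eta(1)-e_n\le Q(\hat x)\le S_\eta(1),\qquad e_n=\gamma[\chi_n^2(\hat M)+C/N].\tag{22}$$
By (12) and (A2)-(A3), $\mathbb E[e_n\mathbf 1_\Omega]=O(\gamma n^{-2/3})=o(\Sigma)$.

The event $\Omega^c$ is negligible: it has probability at most $n^{-2}$, while $Q/\gamma$, $\Delta/\gamma$ and $D_{KL}(\hat s_{\hat M},s_{\hat M})$ are always $O(\log n)$. Letting $n\to\infty$ and then $\eta\to0$, we get $Q(\hat x)/\Sigma\to1$ in $L^1$.

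Now (1) gives
$$\hat H_n(M^*)-\hat H_n(\hat M)=Q(\hat x)/\gamma+D_{KL}(\hat s_{\hat M},s_{\hat M})-D_{KL}(\hat s_{M^*},s_{M^*}).$$
Both divergences have expectation $o(r_n)$, which proves the first limit in (20). Since $\mathbb E\hat H_n(M^*)=H_*+K_D+O(D/n)$, we also obtain (19).

For the second limit, fix $\delta\in(0,1/2)$ and insert $\hat x$ in the suprema $S_\eta(1\pm\delta)$. By (22), on $\Omega$,
$$\frac{S_\eta(1)-S_\eta(1+\delta)-e_n}\delta\le\Delta(\hat x)\le\frac{S_\eta(1-\delta)-S_\eta(1)+e_n}\delta.$$
The derivative of $\theta^{-1/3}$ at one is $-1/3$, so (21) yields
$$\limsup_n\mathbb E|\Delta(\hat x)/\Sigma-1/3|\le C(\delta+\eta/\delta).$$
Let $\eta\to0$ and then $\delta\to0$. □

**Remark 4.1** Throughout the range (A3), $r_n$ exceeds Miller's term by a factor tending to infinity. Like Miller's term, it is smaller than the discretization error $K_D\asymp D^{-2}$. This is why bounds that lose a multiple of $K_D$ cannot detect it.

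**Remark 4.2** On $\Omega$, $P_n(I)/P(I)\to1$ uniformly over grid intervals. Hence
$$D_{KL}(s_*,\hat s_{\hat M})-K(\hat M)=D_{KL}(s_{\hat M},\hat s_{\hat M})\le C\chi_n^2(\hat M).$$
Relative to $s_{M^*}$, the true excess risk of the ML histogram is thus equivalent in probability to $r_n/3$, while its empirical excess risk is equivalent to $r_n$. The approximate equality of these two risks, which underlies the slope heuristics [16], fails when all histograms with $D$ bins are treated as one model. The factor $1/3$ comes from Brownian scaling, and its counterpart for the chain appears in [10, Th. 2].

We next show that (19) stops being valid when $D$ reaches the order $(n/\log n)^{1/3}$.

**Proposition 4.2.** *Under* (A1)-(A2), *there is a constant $C_0$ such that, for large $n$ and $C_0(n/\log n)^{1/3}\le D\le n^{2/5}$,*
$$b_n(D)\asymp D\log n/n.$$

*Proof.* By (10) and Lemma 3.1(a), $\hat k\ge-C\tau^2$ on $\Omega$. Hence $b_n(D)\le K_D+CD\log n/n$. Since $K_D\le C/D^2$, this gives the upper bound.

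For the lower bound, take a grid partition $M$ with $\lfloor D/3\rfloor$ bins of lengths $\asymp1/D$. Then $\mathbb E\hat H_n(M)\le H_*+C/D^2$. Each bin contains at least $cn^{1/10}$ disjoint grid intervals of lengths $\asymp n^{-1/2}$.

The standardized increments of $W\circ F$ on these intervals are independent. Each exceeds $\sqrt{(\log n)/10}$ with probability $n^{-1/20-o(1)}$. By (6), with probability tending to one, every bin therefore contains such an interval $I$ with
$$P_n(I)/\mu(I)\ge\sup_Is_*+cn^{-1/4}\sqrt{\log n}.$$
On $\Omega$, these heights are bounded, and $\sup|\hat s_M-s_*|=o(n^{-1/4})$.

Cut one such interval out of every bin. The resulting refinement $M'$ has at most $D$ bins, and
$$\hat H_n(M)-\hat H_n(M')=D_{KL}(\hat s_{M'},\hat s_M)\ge\int\big(\sqrt{\hat s_{M'}}-\sqrt{\hat s_M}\big)^2d\mu\ge c\,\frac{D\log n}n.$$
As $\hat H_n(\hat M)\le\hat H_n(M)$ always holds, we get $b_n(D)\ge cD\log n/n-C/D^2$. It remains to take $C_0$ large. □

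**Remark 4.3** At $D\approx C_0(n/\log n)^{1/3}$, the selection bias has order $n^{-2/3}(\log n)^{2/3}$, whereas (19) would give $n^{-2/3}\log\log n$.

## 5. EXAMPLES

We evaluate the formulas for the two densities used in [1].

The truncated exponential density is $s_*(z)=3e^{-3z}/(1-e^{-3})$. It has no critical point, and
$$J=3(1-e^{-1})(1-e^{-3})^{-1/3}\approx1.93.$$
For $D=\lceil n^\xi\rceil$ with $0<\xi<1/3$, Proposition 4.1 gives
$$b_n(D)\sim4^{1/3}\alpha J\min\{\xi,\tfrac13-\xi\}\,n^{-2/3}\log n.$$
Thus $n^{1/12}$ bins and $n^{1/4}$ bins produce asymptotically the same selection bias, and $n^{1/6}$ bins produce twice as much.

The truncated normal density is proportional to $e^{-8(z-1/2)^2}$, and $J\approx2.14$. The same formula holds for $1/6\le\xi<1/3$.

This density also shows that (A4) cannot simply be deleted. Fix an even $D$. A symmetric partition has equal heights on both sides of its cut-point $1/2$, so its divergence is at least $K_{D-1}>K_D$. Hence $M^*$ differs from its mirror image $M'$, which is also optimal. Both projections jump at each of their cut-points, so $s_{M^*}\ne s_{M'}$. Applying (11) to both, and then the central limit theorem, gives for large $n$
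$$b_n(D)\ge\tfrac12\,\mathbb E\big|\nu_n\big(\log(s_{M^*}/s_{M'})\big)\big|-O(1/N)\ge c_Dn^{-1/2},$$
with $c_D>0$. So (19) fails when $D\to\infty$ sufficiently slowly through even values.

## 6. CONCLUSION

We have determined the term that replaces Miller's correction when the cut-points of a histogram are fitted by ML. For a smooth density without critical points, it rises up to $n^{1/6}$ bins, falls until the order $(n/\log n)^{1/3}$, and then rises again. The results are asymptotic, and we make no claim about their accuracy at moderate sample sizes. Two questions remain open: the numerical value of $\alpha$, and the range $D<n^{1/6}$ for densities with critical points.
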